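# Order-Free Swap Rounding Is Sampford Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap rounding turns treatment probabilities into an assignment that meets a budget exactly, but the design it produces depends on the order in which units are paired. We ask whether this dependence can be removed when someone else names the unit to be processed at each step and we choose only its partner. We show that it can, and in only one way. Under an explicit partner rule, the final assignment follows Sampford's 1967 design exactly, however the units are named. In particular, Sampford's rejection sampler has the same law as swap rounding along a suitably biased random order. Conversely, every symmetric and continuous partner rule that makes the order irrelevant produces Sampford's design. The rule has a finite-sample variance guarantee for outcomes of either sign, which fails for a uniformly shuffled order.

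## 1 Introduction

An experimenter with a fixed number of treatments and prescribed treatment probabilities can choose between two families of procedures. Rejection methods draw whole assignments until one meets the budget. Pairwise methods move probability between two units at a time. Yamin, Kennedy and Wilder (2025) recommend a pairwise method, swap rounding, because naive rejection distorts the prescribed probabilities and swaps do not. Their basic algorithm leaves open which pair to swap next. That choice has no effect on the marginals, but it determines the joint distribution.

Consider a clinic with two doses and four patients, each promised a chance of one half. The two patients who are swapped first can never be treated together. Whoever arranges the queue therefore controls the variance of the effect estimate and the reference distribution of a randomization test. Yamin et al. use this control deliberately when they order units by their covariates. It is less welcome when the queue is arranged by a caseworker, reacts to earlier assignments, or goes unrecorded.

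We ask whether the *partner* in each swap can be randomized so that the queue no longer matters. With $n$ units, this requires exponentially many assignment probabilities to agree, while a step offers only $n-1$ partner probabilities to adjust. Nevertheless, a solution exists. It is unique among symmetric and continuous rules, and its design is the one that Sampford (1967) obtained by correcting naive rejection. To our knowledge, neither the question nor this representation of Sampford's design has appeared before.

Section 3 formulates the problem and gives the rule. Section 4 identifies its design and bounds the variance of the inverse propensity weighted (IPW) estimator. Section 5 states the uniqueness theorem, and Section 6 works through exact examples. The remaining proofs are in the supplementary material.

## 2 Related Works

For a single budget, swap rounding (Chekuri et al., 2010) takes the form of the pivotal method of Deville and Tillé (1998), found independently by Srinivasan (2001). Chauvet (2012, 2019) proved that for a fixed order it coincides with Deville's systematic sampling and with Chromy's procedure. These identities relate designs that all depend on the order. Byrka et al. (2017) shuffle the order uniformly to obtain approximate independence on small sets.

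Sampford's design has exact marginals and a closed form. Grafström (2009) gave implementations that avoid rejection. The closest earlier link to swaps that we know is due to Bondesson and Grafström (2011), who extend the design to non-integer totals by leaving one unit undecided. On two units, their extension is a swap. Our result goes in the other direction and builds the design on any number of units out of two-unit swaps.

The two methods have also been compared as distinct rounding rules. Brändén and Jonasson (2012) showed that Sampford sampling and fixed-order pivotal sampling are both strongly Rayleigh. Correa et al. (2024) showed that Sampford sampling satisfies their selection monotonicity axiom, while pivotal sampling violates it even after a uniform shuffle. Aziz et al. (2026) proved the stronger threshold monotonicity for Sampford sampling. By Corollary 1 below, a non-uniform shuffle gives swap rounding both properties.

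## 3 Problem Formulation

A *state* is a vector $x\in[0,1]^n$ with integer sum $B$. Rounding starts at the vector $p$ of treatment probabilities. Unit $i$ is *active* if $0<x_i<1$, and we write $q_i=1-x_i$.

A *swap* of active units $i,j$, with $s=x_i+x_j$, replaces $(x_i,x_j)$ as follows.

- If $s\le1$, it becomes $(s,0)$ with probability $x_i/s$, and $(0,s)$ otherwise.
- If $s>1$, it becomes $(1,s-1)$ with probability $q_j/(q_i+q_j)$, and $(s-1,1)$ otherwise.

The resulting state $x^{ij}$ has mean $x$ and fewer active units. (The pseudocode of Yamin et al. prints $q_i$ in the second numerator. Preserving the mean requires $q_j$.)

A *schedule* names an active unit $i$ at each step, using any outside information and the history so far. A *partner rule* then draws another active unit $j$ with probability $c_{ij}(x)$, and the two are swapped. The rule is defined for every number $m$ of active units and depends only on their values. We seek a rule with three properties.

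1. **Order-freeness:** From every starting state, the law of the final assignment $A\in\{0,1\}^n$ is the same for all schedules.
2. **Symmetry:** Relabeling the units relabels the partner probabilities in the same way.
3. **Continuity:** For each $m$, the rule extends continuously to the vectors in $[0,1)^m$ that have integer sum and at least three positive entries.

### 3.1 Proposed Approach: The Concordance Rule

Let $X_i\sim\mathrm{Bernoulli}(x_i)$ be independent and put $N=\sum_iX_i$. The expected overspend of independent assignment is
$$Z(x)=\mathbb E\,(N-B)_+ .$$
It is positive unless $x$ is binary. The two outcomes of a swap differ only by a relabeling, so $Z_{ij}=Z(x^{ij})$ is not random. Put $r_{ij}=\max(x_ix_j,\,q_iq_j)$.

> **Algorithm 1: Order-free swap rounding**
>
> Set $x\gets p$. While $x$ is not binary:
>
> 1. Let the schedule name an active unit $i$.
> 2. If only one other unit is active, call it $j$. Otherwise draw an active $j\ne i$ with probability $c^*_{ij}(x)$ proportional to $r_{ij}Z_{ij}$.
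> 3. Swap $i$ and $j$.
>
> Return $A=x$.

The rule has the following features.

- **Regularity:** It is symmetric. It is also continuous, since $r_{ij}$ and $Z_{ij}$ are continuous and positive on the domain in criterion 3.
- **Interpretation:** The partner $j$ is chosen in proportion to the larger of the probabilities that $i$ and $j$ end up both treated or both untreated (Proposition 1). This explains the name.
- **Cost:** A step takes $O(n^2)$ arithmetic operations, using prefix and suffix convolutions of Bernoulli laws and equation (6) below.

### 3.2 Notations and Assumptions

Write $\theta_i=x_iq_i$ and $v_{ij}=\min(x_ix_j,\,q_iq_j)$. Then $v_{ij}r_{ij}=\theta_i\theta_j$, and $v_{ij}$ is the variance of the change in $x_i$ during a swap. For $a\in\{0,1\}^n$ with $\sum_ia_i=B$, define
$$
\mathrm{Ber}_x(a)=\prod_i x_i^{a_i}q_i^{1-a_i},\qquad
H_x(a)=\sum_ia_iq_i=\sum_i(1-a_i)x_i,\qquad
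Q_x=\mathrm{Ber}_x\,H_x .
$$
The total mass of $Q_x$ is $Z(x)$ (Correa et al., 2024; see Appendix A.1). *Sampford's design* is $S_x=Q_x/Z(x)$. For binary $x$, it is the point mass at $x$.

Potential outcomes $Y_i(0),Y_i(1)$ are fixed real numbers of either sign. In statements about estimation we assume $0<p_i<1$.

## 4 Methodology

### 4.1 Martingale Property of the Design

Every swap rounding makes the state a martingale. We show that the concordance rule also makes the whole distribution $S_x$ a martingale. The first step is to compute what one swap does to $Q_x$.

**Lemma 1 (Effect of One Swap).** *Let $i,j$ be active, put $y=a-x$, and define*
$$K_{ij}(a)=y_iy_j\big(H_x(a)-\mathbf 1\{a_i\ne a_j\}\big).$$
*Then*
$$
\mathbb E\,Q_{x^{ij}}=\mathrm{Ber}_x\Big(H_x-\frac{K_{ij}}{r_{ij}}\Big). \tag{1}
$$
*Moreover, on the support of $\mathrm{Ber}_x$, for every active $i$,*
$$
\sum_{j\ne i\ \mathrm{active}}K_{ij}=\theta_iH_x . \tag{2}
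$$

The proof is in Appendix A.2. Equation (1) says that a swap perturbs Sampford's weights. Equation (2) says that the perturbations from all partners of any one unit add up to a multiple of the original weights.

**Theorem 1 (Order-Free Rounding).** *For every starting state $p$ and every schedule, the output of Algorithm 1 has law $S_p$.*

*Proof.* Suppose that at least three units are active and that $i$ is named. Multiply (1) by $r_{ij}$, sum over active $j\ne i$, and apply (2):
$$
\sum_j r_{ij}Z_{ij}\;\mathbb E\,S_{x^{ij}}=\Big(\sum_jr_{ij}-\theta_i\Big)Z(x)\,S_x .
$$
Comparing total masses shows that the coefficient of $S_x$ equals $\sum_jr_{ij}Z_{ij}$, which is positive. Hence
$$\sum_jc^*_{ij}(x)\,\mathbb E\,S_{x^{ij}}=S_x .$$
With two active units, their values sum to one, and both $S_x$ and the last swap treat $i$ with probability $x_i$.

So for each $a$, the number $S_x(a)$ is a martingale along the run, whatever the schedule. It starts at $S_p(a)$ and, within $n-1$ steps, ends at $\mathbf 1\{A=a\}$. ∎

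*Ordered* swap rounding along a list always swaps the first two active units in the list.

**Corollary 1 (Sampford Sampling as a Random Order).** *For every $p$ there is a random permutation, drawn before any swap, such that ordered swap rounding along it has law $S_p$. Its first unit may be prescribed.*

*Proof.* Name the prescribed unit first if it is active. Afterwards, name the survivor of the last swap, or the lowest-numbered active unit when there is no survivor. List the units as they first take part in a swap. Units that were never active can be placed anywhere.

The survivor's value is the fractional part of the sum of $p_i$ over the units listed so far, whichever unit survived. Since $c^*$ depends only on values, the list can be generated without knowing any swap outcome. Given the list, the run is ordered swap rounding, so Theorem 1 applies. ∎

The representation also transfers results from swaps to Sampford's design. If $g$ is concave along every direction $e_i-e_j$, as are the pessimistic estimators of Harvey and Olver (2014), then Jensen's inequality at each swap gives $\mathbb E_{A\sim S_p}\,g(A)\le g(p)$.

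### 4.2 Covariance Analysis

Put $\kappa_{ij}=\mathbb P(N-X_i-X_j=B-1)$.

**Proposition 1 (Concordance and Covariance).** *Let $A\sim S_x$, with at least three active units. For active $i\neq j$,*
$$
\max\big\{\mathbb P(A_i=A_j=1),\ \mathbb P(A_i=A_j=0)\big\}=\frac{r_{ij}Z_{ij}}{Z(x)},
\qquad
\operatorname{cov}(A_i,A_j)=-\frac{\theta_i\theta_j\kappa_{ij}}{Z(x)} .
$$

The second formula is a form of Sampford's (1967) expression for joint inclusion probabilities.

### 4.3 IPW Estimator

The IPW estimator $\hat\tau$ and the sample average treatment effect $\tau$ satisfy
$$
\hat\tau-\tau=\frac1n\sum_i(A_i-p_i)M_i,\qquad M_i=\frac{Y_i(1)}{p_i}+\frac{Y_i(0)}{1-p_i}.
$$
Evaluate $\theta_i$ at $p$ and let $d=\sum_i\theta_i$. Independent assignment has variance $V_{\rm ind}=n^{-2}\sum_i\theta_iM_i^2$. Define
$$V_0=n^{-2}\min_{\mu\in\mathbb R}\sum_i\theta_i(M_i-\mu)^2\le V_{\rm ind}.$$

**Proposition 2 (Variance Under Every Schedule).** *If $d>3$, then under Algorithm 1, for every schedule and all real outcomes,*
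$$
(1-3/d)\,V_0\ \le\ \mathbb V(\hat\tau)\ \le\ \frac{V_0}{1-3/d}.
$$

This is the variance approximation of Hájek (1964, 1981) with explicit constants. What is new is that it holds for a swap rounding. The variance comparison of Yamin et al. requires nonnegative outcomes. Proposition 2 also covers the signed residuals left after subtracting a fixed prediction.

## 5 Uniqueness of Order-Free Swap Rounding

Our three criteria make no reference to rejection or to product weights. They nevertheless determine the design.

**Theorem 2 (Uniqueness).** *Let $c$ be an order-free, symmetric and continuous partner rule. Then its design from every state $x$ is $S_x$. Moreover, $c=c^*$ whenever the $m$ active values sum to an integer $b$ with $2\le b\le m-2$.*

When $b=1$ or $b=m-1$, only one design has the required marginals and budget, so the partner rule is immaterial. In particular, the theorem shows that choosing partners uniformly is not order-free.

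The proof is in Appendix B. For five or more active units, a rank computation shows that the design is determined by the designs on fewer units. The main difficulty is the case of four units with budget two, where comparing schedules leaves two free parameters. We remove them by adding two units whose probabilities tend to zero. These units are almost never treated, but order-freeness of the enlarged population constrains the original four.

## 6 Examples

### 6.1 Four Units

Let $p=(0.2,0.4,0.6,0.8)$ and name unit 1. After the first swap, the marginals force the rest of the design. The table gives the probability of each treated pair.

| Partner | $c^*_{1j}$ | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|---|
| 2 | 54/101 | 0 | 1/15 | 2/15 | 2/15 | 4/15 | 6/15 |
| 3 | 32/101 | 1/20 | 0 | 3/20 | 3/20 | 4/20 | 9/20 |
| 4 | 15/101 | 2/25 | 3/25 | 0 | 0 | 8/25 | 12/25 |
| Mixture, equal to $S_p$ | | 14/505 | 27/505 | 60/505 | 60/505 | 128/505 | 216/505 |

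### 6.2 A Uniformly Shuffled Order

The bias in the random order of Corollary 1 matters even in large samples.

**Proposition 3 (Variance Inflation Under Uniform Shuffling).** *Let half of the units have $(p_i,M_i)=(1/3,1)$ and half have $(p_i,M_i)=(2/3,-1)$. For ordered swap rounding along a uniformly random permutation,*
$$\mathbb V(\hat\tau)/V_{\rm ind}\to16/15\qquad(n\to\infty).$$
*Under Algorithm 1, the ratio tends to $1$.*

### 6.3 A Design That Swaps Cannot Produce

Theorem 1 does not follow from negative dependence alone. Treat two of the vectors $(1,0),(0,1),(1,1),(1,3)$ with probability proportional to their squared determinant. This design is determinantal, hence strongly Rayleigh (Borcea et al., 2009). Its marginals are $p=(11,3,6,14)/17$.

The ratios $k_{uv}=\mathbb P(A_u=A_v=1)/(p_up_v)$ satisfy $k_{23}=17/18>17/22=k_{12}+k_{13}$. Every swap rounding of four units with budget two has $k_{23}\le k_{12}+k_{13}$ (Appendix B.1). So no way of choosing pairs produces this design.

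## 7 Discussion

Requiring that the processing order be irrelevant singles out one swap rounding, and it is Sampford's design. An experimenter with predictive covariates may still prefer to exploit the order. One who cannot control the order can use the concordance rule and know the exact randomization distribution without a record of the queue.

Two questions remain open. We do not know whether Theorem 2 holds without continuity. We also do not know whether the maximum entropy design with marginals $p$ is always obtainable from swaps when the experimenter chooses both members of each pair.

# Supplementary Material

## A Proofs for the Concordance Rule

### A.1 The Normalizing Constant

By independence of the $X_i$,
$$
\sum_aQ_x(a)=\sum_iq_i\,\mathbb P(X_i=1,N=B)=\sum_i\theta_i\,\mathbb P(N-X_i=B-1). \tag{3}
$$
The $i$th term on the right equals $\mathbb E[(X_i-x_i)\mathbf 1\{N\ge B\}]$. The sum is therefore $\mathbb E(N-B)_+$.

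### A.2 Proof of Lemma 1

Replacing $(x,a)$ by $(\mathbf 1-x,\mathbf 1-a)$ preserves $\mathrm{Ber}$, $H$, $K_{ij}$ and $r_{ij}$, and it commutes with swaps. We may therefore assume $s=x_i+x_j\le1$, so that $r_{ij}=q_iq_j$.

Let $\beta$ be the product of the factors of $\mathrm{Ber}_x(a)$ outside $\{i,j\}$, and let $h=\sum_{l\ne i,j}a_lq_l$. Write $H=H_x(a)$. Direct evaluation gives:

| $(a_i,a_j)$ | $Q_x(a)/\beta$ | $\mathbb EQ_{x^{ij}}(a)/\beta$ | Difference |
|---|---|---|---|
| $(0,0)$ | $q_iq_jh$ | $(1-s)h$ | $x_ix_jH$ |
| $(1,0)$ | $x_iq_j(h+q_i)$ | $x_i(h+1-s)$ | $-x_ix_j(H-1)$ |
| $(0,1)$ | $q_ix_j(h+q_j)$ | $x_j(h+1-s)$ | $-x_ix_j(H-1)$ |
| $(1,1)$ | $x_ix_j(h+q_i+q_j)$ | $0$ | $x_ix_jH$ |

In every row,
$$\frac{\mathrm{Ber}_x(a)\,y_iy_j}{q_iq_j}=(-1)^{a_i+a_j}\beta\,x_ix_j. \tag{4}$$
This proves (1).

For (2), note that inactive units have $y_j=0$ on the support of $\mathrm{Ber}_x$. The positive entries of $y$ sum to $H$ and the negative entries sum to $-H$. Hence $\sum_{j\ne i}y_iy_j=-y_i^2$ and $\sum_{j:a_j\ne a_i}y_iy_j=-|y_i|H$. Since $|y_i|$ is either $x_i$ or $q_i$,
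$$\sum_{j\neq i}K_{ij}=(|y_i|-y_i^2)H=\theta_iH. \tag{5}$$
∎

### A.3 Proof of Proposition 1

Again assume $s\le1$. Theorem 1 shows that Sampford's design has the prescribed marginals. Let $J$ be the sum of $\beta h$ over assignments with $a_i=a_j=0$.

By the first row of the table, the event $\{A_i=A_j=0\}$ has probability $(1-s)J/Z_{ij}$ under $\mathbb E\,S_{x^{ij}}$. That probability is also $1-s$, because after the swap $i$ and $j$ are never both treated. So $J=Z_{ij}$ for $s<1$, and by continuity also for $s=1$.

The same row now gives $S_x(A_i=A_j=0)=r_{ij}Z_{ij}/Z(x)$. This exceeds $S_x(A_i=A_j=1)$ by $1-s\ge0$, which proves the first formula.

Replacing $x$ by $x^{ij}$ changes the law of $X_i+X_j$ by moving mass $v_{ij}$ from each of $0$ and $2$ to $1$. The second difference of $t\mapsto(t-B)_+$ is one at $t=B$ and zero elsewhere. Therefore
$$Z_{ij}=Z(x)-v_{ij}\kappa_{ij}. \tag{6}$$
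It follows that $\operatorname{cov}(A_i,A_j)=r_{ij}Z_{ij}/Z(x)-r_{ij}=-\theta_i\theta_j\kappa_{ij}/Z(x)$. ∎

### A.4 Proof of Proposition 2

We use Darroch's (1964) theorem in the following form. If $f$ is the mass function of a sum of independent Bernoulli variables with mean $\mu$, then $f(t-1)\le f(t)$ for integers $t\le\mu$, and $f(t+1)\le f(t)$ for integers $t\ge\mu$.

Fix distinct $i,j,l$, and let $f$ be the mass function of $N-X_i-X_j-X_l$. Its mean lies in $(B-3,B)$ and its variance is at least $d-3/4$. Put $\eta=1-2/(d-3/4)$, which lies in $(0,1)$.

Dividing the odds of unit $u$ by $\eta$ raises its mean by at least $(1-\eta)\theta_u$. Doing so for all remaining units raises the total mean by at least $2$, and makes the mass function proportional to $\eta^{-t}f(t)$. Darroch's theorem gives $\eta f(B-2)\le f(B-1)$. Multiplying the odds by $\eta$ gives $\eta f(B-1)\le f(B-2)$ in the same way. Both $\kappa_{ij}$ and $\kappa_{il}$ are convex combinations of $f(B-1)$ and $f(B-2)$, so $\eta\le\kappa_{il}/\kappa_{ij}\le1/\eta$.

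Since the budget is fixed, each row of the covariance matrix sums to zero. By Proposition 1, this means $Z(p)=\sum_{l\ne i}\theta_l\kappa_{il}$. Thus
$$
d-3\ \le\ \eta\,(d-\tfrac14)\ \le\ \frac{Z(p)}{\kappa_{ij}}\ \le\ \frac d\eta\ \le\ \frac{d}{1-3/d}.
$$
So $-\operatorname{cov}(A_i,A_j)$ lies between $(1-3/d)$ and $(1-3/d)^{-1}$ times $\theta_i\theta_j/d$. The result follows by comparing
$$
n^2\,\mathbb V(\hat\tau)=-\sum_{i<j}\operatorname{cov}(A_i,A_j)(M_i-M_j)^2,
\qquad
n^2V_0=\sum_{i<j}\frac{\theta_i\theta_j}{d}(M_i-M_j)^2. \tag{7}
$$
∎

## B Proof of Uniqueness

Let $c$ satisfy the three criteria and let $P_x$ be its design. We omit units that are already rounded. Since any active unit can be named first,
$$
P_x=\sum_{j\ne i}c_{ij}(x)\,\mathbb E\,P_{x^{ij}}\qquad\text{for every active } i. \tag{8}
$$
If the $m$ active values sum to $1$ or $m-1$, the marginals force $P_x=S_x$. This covers $m\le3$. Steps 1–4 treat $m=4$ with budget two, and Step 5 treats the rest.

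### B.1 Step 1: Budget Two and Null Units

For $x\in(0,1)^m$ with sum $2$, put
$$k_{uv}(x)=\frac{P_x(A_u=A_v=1)}{x_ux_v}\quad(u\ne v),\qquad k_{uu}=0.$$
The marginal constraints read $\sum_vx_vk_{uv}=1$ for each $u$. We claim that
$$
P_x=S_x\iff k_{uv}=\ell_u+\ell_v\ \text{ for all } u\ne v\text{, for some numbers }\ell_u. \tag{9}
$$
Indeed, $S_x$ gives the pair $\{u,v\}$ probability proportional to $x_ux_v(1/q_u+1/q_v)$, so it has this form. Conversely, for a matrix of this form the marginal constraints become $2q_u\ell_u+\sum_vx_v\ell_v=1$. Their only solution is
$$\ell_u=\frac1{Wq_u},\qquad W=2+\sum_v\frac{x_v}{q_v}.$$
This proves (9). In particular, the matrix of a three-unit state satisfies strict triangle inequalities.

Let $G_m$ be the set of $x\in[0,1)^m$ with sum $2$ in which no subset of entries sums to $1$. For $x\in G_m$ with positive entries, (8) gives
$$
k(x)=\sum_{j\ne i}c_{ij}(x)\,k^{ij}(x)\qquad\text{for every } i, \tag{10}
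$$
where $k^{ij}$ is the matrix obtained when the first swap is $(i,j)$.

To describe $k^{ij}$, say that we *merge* a set of units when we replace them by one unit carrying their total value. Write $[u]$ for the unit that contains $u$ after merging. Then $k^{ij}_{uv}=k_{[u][v]}(x')$, where $x'$ is formed as follows.

- **If $x_i+x_j<1$, merge $i$ and $j$.** The survivor is chosen in proportion to its value, and by symmetry its label does not affect the rest of the run.
- **If $x_i+x_j>1$, merge all units other than $i$ and $j$.** The swap treats one of $i,j$ and leaves budget one. At most one other unit is then treated, and it is chosen in proportion to its value. The law of the three merged units is forced by their marginals.

For $m=4$, each $k^{ij}$ comes from a three-unit matrix, whatever rule is used after the first swap. It therefore satisfies the triangle inequalities. Taking limits and mixtures proves the claim used in Section 6.3.

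We next extend $k$ to vectors with zero entries. All entries of a vector in $G_3$ are positive, and $k$ is continuous there. For $m\ge4$, each merged vector lies in some $G_{m'}$ with $m'<m$, and the choice between the two cases is locally constant. By induction and continuity of $c$, the right side of (10) with $i=1$ is continuous on all of $G_m$. It defines a continuous extension of $k$. By density, symmetry, the marginal constraints and (10) for every $i$ continue to hold.

Call a unit of value zero *null*. Merging a null unit into another changes no value. Applying (10) with $i$ null therefore shows that deleting a null unit leaves the entries of $k$ among the other units unchanged.

### B.2 Step 2: Equations From Two Null Units

Let $m\in\{3,4\}$ and let $x\in G_m$ have positive entries. Append two null units $o,o'$ and write $k=k(x,0,0)$. By symmetry we can put
$$
\rho_u=k_{uo}=k_{uo'},\qquad
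\alpha_i=c_{io}(x,0,0)=c_{io'}(x,0,0)\in[0,\tfrac12],\qquad
\ell_u=\rho_u-\tfrac12k_{oo'} .
$$
For distinct $u,v\le m$, define a linear functional of a symmetric matrix $L$ by
$$
\Delta_{uv}(L)=L_{uv}+L_{oo'}-\tfrac12\,(L_{uo}+L_{uo'}+L_{vo}+L_{vo'}).
$$
The *defects* of $x$ are $e_{uv}=\Delta_{uv}(k)=k_{uv}-\ell_u-\ell_v$. If they all vanish, then $P_x=S_x$ by (9).

For distinct $i,j\le m$, we have
$$
\Delta_{uv}(k^{ij})=0\qquad\text{unless }\{u,v\}=\{i,j\}. \tag{11}
$$
If $x_i+x_j>1$, this holds because one of $u,v$ is merged with both $o$ and $o'$. That is the only case when $m=3$. If $m=4$ and $x_i+x_j<1$, the left side is a defect of a three-unit state. Step 3, which uses only $m=3$, shows that such defects vanish.

The matrix $k^{io}$ is $k$ with the index $o$ replaced by $i$. For $u,v\ne i$, this gives
$$
\Delta_{uv}(k^{io})=k_{uv}+\rho_i-\tfrac12(k_{iu}+k_{iv}+\rho_u+\rho_v)=e_{uv}-\tfrac12(e_{iu}+e_{iv}).
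$$
The same holds for $o'$. Applying $\Delta_{uv}$ to (10) now yields
$$
(1-2\alpha_i)\,e_{uv}+\alpha_i\,(e_{iu}+e_{iv})=0\qquad\text{for all distinct } i,u,v\le m. \tag{12}
$$

### B.3 Step 3: Three Units Have No Defects

Let $m=3$. Write $k_1,k_2,k_3$ for the rows of the matrix $k(x)$. They are linearly independent, since its determinant is $2k_{12}k_{13}k_{23}>0$.

Put $g_l=c_{ol}(x,0)$, so that $g_1+g_2+g_3=1$. Equation (10) at $(x,0)$, with $o$ named, gives $\rho=\sum_lg_lk_l$. Equation (10) at $(x,0,0)$, with $i$ named and $\{i,u,v\}=\{1,2,3\}$, gives
$$\rho=\alpha_ik_i+\alpha_i\rho+c_{iu}k_v+c_{iv}k_u .$$
Comparing coefficients of $k_i$ shows that $g_i=\alpha_i/(1-\alpha_i)$. So (12) becomes
$$(1-g_i)\,e_{uv}+g_i\,(e_{iu}+e_{iv})=0 .$$
The matrix of these three equations is $\operatorname{diag}(1-2g)+g\mathbf 1^{\top}$. As $\sum_lg_l=1$, its determinant is $4g_1g_2g_3$. Thus $e=0$ whenever all $g_l$ are positive.

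Conversely, suppose $e=0$. Then $\ell_u=1/(Wq_u)$ by Step 1, and the constraint $\sum_ux_u\rho_u=1$ gives $\rho_u=(1+1/q_u)/W$. Since $q_1+q_2+q_3=1$, this equals $\sum_lq_lk_{lu}$. Hence $g=q$, and all $g_l$ are positive.

The subset of $G_3$ on which $e=0$ is therefore both closed and open. It contains $(\frac23,\frac23,\frac23)$, where symmetry gives $g_l=\frac13$. Since $G_3$ is an open triangle, and so connected, $e=0$ throughout.

### B.4 Step 4: Four Units

Let $x\in G_4$ have positive entries, and suppose that $k_{uv}>0$ for all distinct $u,v\le4$. We show that $e=0$. Assume instead that $e\ne0$.

**(a) At most one $\alpha_i$ equals $1/2$.** If $\alpha_i=1/2$, the $(u,o)$ entry of (10) gives $\rho_u=k_{iu}$ for all $u\le4$. If also $\alpha_j=1/2$, then $k_{ij}=\rho_j=k_{jj}=0$, which we excluded.

**(b) Every triple contains a nonzero defect.** Suppose the defects vanish on $\{u,v,w\}$, and let $i$ be the fourth unit. By (a), we may assume $\alpha_u,\alpha_v<1/2$. Equation (12) with $u$ named gives
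$$e_{iv}=e_{iw}=-\frac{\alpha_u}{1-2\alpha_u}\,e_{iu}.$$
With $v$ named, it gives $e_{iu}=e_{iw}$. So these three defects vanish as well, contradicting $e\ne0$.

**(c) Every $\alpha_i$ equals $1/3$, and the defects in each triple sum to zero.** Put $\sigma_i=1-3\alpha_i$, and let $T$ be the sum of the defects in a triple $\{i,u,v\}$. Equation (12) reads $\sigma_ie_{uv}+\alpha_iT=0$. The three equations for this triple have determinant $(\sigma_i\sigma_u+\sigma_i\sigma_v+\sigma_u\sigma_v)/3$. By (b),
$$\sigma_i\sigma_u+\sigma_i\sigma_v+\sigma_u\sigma_v=0\qquad\text{for every triple}. \tag{13}$$

Suppose, say, that $\sigma_1\ne0$. Then $\sigma_1+\sigma_2\ne0$, since otherwise (13) would give $-\sigma_1^2=0$. Subtracting (13) for $\{1,2,4\}$ from (13) for $\{1,2,3\}$ gives $\sigma_3=\sigma_4$. In the same way $\sigma_2=\sigma_3$, and (13) for $\{2,3,4\}$ makes this common value zero.

Every triple now contains a unit with $\sigma=0$ and $\alpha=1/3$, so every $T$ is zero. Then $\sigma_1e_{uv}=0$ for all distinct $u,v\in\{2,3,4\}$, contradicting (b). Hence all $\sigma_i$ vanish, and so does every $T$.

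**(d) Contradiction.** Relabel so that $x_1\ge x_2\ge x_3\ge x_4$. Then $x_1+x_2>1$ and $x_1+x_3>1$. By (c), the six defects sum to zero, and so do the three in $\{2,3,4\}$. Thus $e_{12}+e_{13}+e_{14}=0$. Define
$$F(L)=\sum_{v=2}^4\Delta_{1v}(L)+L_{1o}+L_{1o'}-L_{oo'} .$$
Then $F(k)=2\ell_1$. Also
$$\Delta_{1v}(k^{1o})=\tfrac12(k_{1v}+\rho_1-\rho_v)=\tfrac12e_{1v}+\ell_1,$$
and the last three terms of $F(k^{1o})$ cancel. So $F(k^{1o})=F(k^{1o'})=3\ell_1$. Applying $F$ to (10), with $\alpha_1=1/3$, leaves
$$\sum_{j=2}^4c_{1j}\,F(k^{1j})=0 .$$

By (11), $F(k^{1j})=k^{1j}_{1j}+k^{1j}_{1o}-k^{1j}_{jo}$. This is zero if $x_1+x_j<1$, because $1$ and $j$ are merged. It is positive if $x_1+x_j>1$, by the strict triangle inequality for three units. Hence $c_{12}=c_{13}=0$, so $c_{14}=1/3$, and so $x_1+x_4<1$. The $(1,4)$ entry of (10) now reads $k_{14}=\frac23k_{14}$, contradicting $k_{14}>0$.

**Conclusion for four units.** Let $\mathcal X=\{x\in(0,1)^4:\sum_ix_i=2\}$. By (8) and the case $m\le3$, the design $P_x$ is continuous on $\mathcal X$. Consider the set where $P_x=S_x$ and the set where $P_x$ gives some pair probability zero. Both are closed. They are disjoint because $S_x$ has full support.

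We have shown that their union contains the dense set $\mathcal X\cap G_4$, so it is all of $\mathcal X$. The first set contains $(\frac12,\frac12,\frac12,\frac12)$ by symmetry. Since $\mathcal X$ is connected, $P_x=S_x$ on $\mathcal X$.

### B.5 Step 5: Five or More Units

Fix $m\ge4$ and $2\le b\le m-2$. We consider $x\in(0,1)^m$ with sum $b$, and regard the $K_{ij}$ as functions on assignments of size $b$.

**Lemma 2.** *For a dense set of such $x$, every relation $\sum_{i<j}\lambda_{ij}K_{ij}=0$ has the form $\lambda_{ij}=t_i+t_j$ with $\sum_i\theta_it_i=0$.*

*Proof.* By (2), these are relations, and they form a space of dimension $m-1$. It suffices to show that the $K_{ij}$ have rank at least $\binom m2-m+1$. Their values are polynomials in $x$. If the bound holds at one point, it therefore holds outside the zero set of a nonzero polynomial.

Take $x_i=b/m$ for all $i$, and let $\theta$ be the common value of $\theta_i$. Then $H_x=m\theta$ is constant, and
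$$K_{ij}=(m-2)\,\theta\,a_ia_j+\text{an affine function of }a.$$
The inclusion matrix of pairs against $b$-subsets of an $m$-set has rank $\binom m2$ when $2\le b\le m-2$ (Gottlieb, 1966). In other words, the functions $a_ia_j$ are linearly independent. The affine functions have dimension $m$, so the $K_{ij}$ span at least $\binom m2-m$ dimensions modulo them. By (2), their span also contains the constants, which supplies one more dimension. ∎

Assume by induction that $P=S$ on states with fewer than $m$ active units. Then (8) shows that $P_x$ is continuous in $x$. By (8) and (1), for every $i$,
$$
\frac{P_x}{\mathrm{Ber}_x}=\sum_{j\ne i}\frac{c_{ij}}{Z_{ij}}\Big(H_x-\frac{K_{ij}}{r_{ij}}\Big). \tag{14}
$$
By (2), the left side therefore lies in the span of $\{K_{ij}:j\ne i\}$, for every $i$.

Let $m\ge5$ and take $x$ as in Lemma 2. Write
$$P_x/\mathrm{Ber}_x=\sum_{j\ne1}\mu_jK_{1j}=\sum_{j\ne2}\nu_jK_{2j}.$$
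The difference of the two sums is a relation whose coefficients vanish on all pairs in $\{3,\dots,m\}$. This set has at least three elements, so $t_u+t_v=0$ on its pairs forces $t_3=\dots=t_m=0$. Hence $\mu_3=\dots=\mu_m=t_1$.

Repeating the argument with unit 3 in place of unit 2 gives $\mu_2=\mu_4$. So all $\mu_j$ are equal, and (2) shows that $P_x/\mathrm{Ber}_x$ is a multiple of $H_x$. Thus $P_x=S_x$ on a dense set, and everywhere by continuity.

### B.6 Step 6: The Partner Probabilities

Let $m\ge4$ and take $x$ as in Lemma 2. Since $P_x=S_x$, equations (14) and (2) give a constant $\gamma$ with
$$\sum_{j\ne i}\Big(\frac{c_{ij}}{r_{ij}Z_{ij}}-\gamma\Big)K_{ij}=0 .$$
The coefficients of this relation vanish on all pairs that avoid $i$, and there are at least three other units. As before, $t_j=0$ for $j\ne i$. So $c_{ij}/(r_{ij}Z_{ij})$ does not depend on $j$, which means $c=c^*$. Continuity extends this to all $x$ and completes the proof of Theorem 2. ∎

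## C Proof of Variance Inflation Under Uniform Shuffling

Given the order, the state is a martingale with mean $p$. Hence $n^2\,\mathbb V(\hat\tau)$ is the expected sum over swaps of the cost $v_{ij}(M_i-M_j)^2$.

Process the list one unit at a time. After each unit, one of three cases holds:

- There is no survivor (case $\varnothing$).
- The survivor has its initial value (case I).
- The survivor has the other value in $\{1/3,2/3\}$ (case O).

Suppose first that each new unit has either value with probability $1/2$, independently of the past. From $\varnothing$, the process moves to I at no cost. The other transitions are as follows.

| Case | New value compared with the survivor's current value | Cost | Next case |
|---|---|---|---|
| I | different | $8/9$ | $\varnothing$ |
| I | equal | $0$ | O |
| O | different | $0$ | $\varnothing$ |
| O | equal | $4/9$ | I or O, equally likely |

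This chain is irreducible and aperiodic, with stationary law $(\frac13,\frac25,\frac4{15})$ on $(\varnothing,\mathrm I,\mathrm O)$. Its stationary cost per unit is
$$\frac25\cdot\frac49+\frac4{15}\cdot\frac29=\frac{32}{135}.$$

Now take a uniform permutation. Given the first $t$ units, the probability that the next has value $1/3$ is the fraction of such units among the remaining $n-t$. By the hypergeometric variance bound, this differs from $1/2$ by at most $\frac12(n-t)^{-1/2}$ in expectation. The distribution of the three cases and the expected costs therefore follow the chain above, up to errors that sum to $O(\sqrt n)$.

The chain converges geometrically, so
$$n^2\,\mathbb V(\hat\tau)=\frac{32n}{135}+O(\sqrt n).$$
Since $n^2V_{\rm ind}=n^2V_0=2n/9$, the ratio tends to $16/15$. The claim for Algorithm 1 follows from Proposition 2 with $d=2n/9$. ∎
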